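\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Most powerful equivalence tests for pre-trends in Difference-in-Differences estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Evidence for parallel trends can be obtained by rejecting the hypothesis that the largest placebo effect is at least a given threshold. Dette and Schumann (2024) show that a constrained bootstrap test of this hypothesis is pointwise valid and consistent under spherical errors. We construct a test that has these properties for any asymptotically normal estimator with nonsingular covariance matrix, and that keeps its level uniformly over distributions and thresholds. When trends are parallel, it has the largest asymptotic power of all uniformly valid tests. This optimality is exact under a condition that covers spherical and AR(1) errors, and holds up to an arbitrarily small prescribed error otherwise. The construction rests on an exact solution of the Gaussian problem, whose least favorable distribution has at most one atom on each facet of the equivalence region.
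\end{abstract}

\section{Introduction}

Difference-in-Differences (DiD) estimates are credible to the extent that treated and untreated units would have moved in parallel without the treatment. This parallel trends assumption (PTA) is usually assessed through a vector $\beta\in\R^T$ of placebo effects from the pre-treatment periods. A conventional test of $\beta=0$ cannot produce evidence for the PTA and may distort subsequent inference (Roth, 2022). Dette and Schumann (2024), DS hereafter, therefore take $\|\beta\|_\infty\geq\delta$ as the null hypothesis, where $\delta$ is an equivalence threshold. As the intersection-union (IU) test of this hypothesis is conservative, they propose a constrained bootstrap test. Their Theorem 4.1 (we use the numbering of the arXiv version) shows that this test has asymptotic level $\alpha$, is asymptotically exact at boundary points with a single largest placebo effect, and is consistent.

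That theorem concerns the two-way fixed effects (TWFE) estimator with spherical errors, and it holds $\beta$ and $\delta$ fixed. Uniformity, general errors and general estimators are left open in Remarks 4.1 and 4.2 of DS. The theorem also does not tell us how much power can be had, because every consistent test has limiting power one when $\beta=0$ and $\delta$ is fixed. Under the PTA, the smallest threshold at which equivalence can be concluded, which DS recommend reporting, is of order $n^{-1/2}$. It is at such thresholds that validity is needed and that tests differ in power.

We provide a test that satisfies all three conclusions of their theorem and goes beyond it in three ways. It applies to any asymptotically normal estimator whose covariance matrix is nonsingular and can be estimated consistently. It is valid uniformly over distributions and over all $\delta>0$. And it attains, simultaneously for all thresholds, the largest power at $\beta=0$ that a uniformly valid test can have. The last property is exact under a covariance condition that includes the setting of DS, and holds up to an arbitrarily small prescribed error in general. The test concludes equivalence when a weighted sum of $T$ hyperbolic cosines is small. We also find the asymptotic power envelope at every other alternative.

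Our work is closest to that of Romano (2005), who develops optimal equivalence tests for a scalar parameter, argues for thresholds of order $n^{-1/2}$, and explicitly leaves aside the case of several parameters. Optimality at a zero difference is the criterion of Brown, Casella and Hwang (1995) for confidence sets and of Janssen (2000) for scalar functionals. For several parameters, Boulaguiem et al.\ (2024) and Insolia et al.\ (2025) calibrate rectangular rejection regions to have size $\alpha$. The latter prove optimality at the origin within their family of rectangular tests when the coordinates are independent and homoskedastic. We optimize over all tests and allow for any correlation, and we show that the best rectangle can lose almost all of the attainable power. Berger (1989) and Liu and Berger (1995) enlarge IU rejection regions in related problems; see also Berger and Hsu (1996). Heinrichs and Schumann (2026) obtain results of the type in DS for a cluster-robust bootstrap with curve-valued outcomes.

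The duality between most powerful tests and least favorable distributions that we use is classical (Lehmann, 1952; Krafft and Witting, 1967), as is the convexity of regions defined by mixtures of exponentials (Birnbaum, 1955). In multiparameter problems, least favorable distributions usually have to be approximated numerically (Elliott, M\"uller and Watson, 2015; Ketz, McCloskey and Scherer, 2025). To our knowledge, the reduction to one atom per facet and the resulting test are new.

Section 2 sets up the model, and Section 3 solves the testing problem for a normal vector. Section 4 contains our test and the main results. Section 5 compares its power with that of existing tests, and Section 6 concludes. All proofs are in the Appendix.

\section{Placebo effects in the canonical DiD model}\label{sec:model}

We observe $n$ individuals in the pre-treatment periods $1,\dots,T+1$, the last of which is the base period. With $G_i\in\{0,1\}$ indicating later treatment, the TWFE model is
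\[
Y_{i,t}=\mu_i+\nu_t+\sum_{l=1}^T\beta_lG_i1\{t=l\}+u_{i,t},\qquad \E[u_{i,t}|G_i]=0 .
\]
Let $V_i=(Y_{i,l}-Y_{i,T+1})_{l=1}^T$ and suppose that the pairs $(G_i,V_i)$ are i.i.d.\ with law $P$. Write $p=\Prob(G_i=1)$, and let $m_g$ and $\Omega_g$ be the mean and covariance matrix of $V_i$ given $G_i=g$. The placebo effects and the asymptotic covariance matrix of their TWFE estimator are
\begin{equation}\label{betaSigma}
\beta(P)=m_1-m_0,\qquad \Sigma(P)=\frac{\Omega_1}{p}+\frac{\Omega_0}{1-p}.
\end{equation}
The sample analogues of \eqref{betaSigma} are the TWFE estimator $\hat\beta$ and the cluster-robust estimator $\hat\Sigma$. We wish to test
\begin{equation}\label{hyp}
\mathrm{H}_0:\|\beta\|_\infty\geq\delta\qquad\mbox{vs.}\qquad \mathrm{H}_1:\|\beta\|_\infty<\delta .
\end{equation}

Throughout, $\alpha\in(0,1/2)$ is fixed, $N$ is a standard normal variable with distribution function $\Phi$, and $z=\Phi^{-1}(1-\alpha)$. We write $\sigma_j^2=\Sigma_{jj}$ and $\sigma_{\max}=\max_j\sigma_j$, and denote the unit vectors by $e_j$ and the vector of ones by $\one$. If $q(\Delta,\sigma)$ is the $\alpha$-quantile of $|\Delta+\sigma N|$, the IU test of DS rejects when $\sqrt n\hat\beta\in R(\hat\Sigma,\sqrt n\delta)$, where
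\[
R(\Sigma,\Delta)=\{x\in\R^T:|x_j|<q(\Delta,\sigma_j)\mbox{ for all }j\}.
\]
The function $q$ is continuous. The difference $q(\Delta,\sigma)-(\Delta-z\sigma)$ is nonnegative and tends to zero as $\Delta\to\infty$, locally uniformly in $\sigma$.

\section{Optimal testing for equivalence in the normal model}\label{sec:normal}

Let $X\sim\N(\theta,\Sigma)$ have density $f_\theta$, with $\Sigma$ known and positive definite. The quantities $X$, $\theta$ and $\Delta$ play the roles of $\sqrt n\hat\beta$, $\sqrt n\beta$ and $\sqrt n\delta$. A test $\psi:\R^T\to[0,1]$ has level $\alpha$ if $\E_\theta\psi\leq\alpha$ whenever $\|\theta\|_\infty\geq\Delta$. For $\|b\|_\infty<\Delta$, the power envelope is
\[
\Pi(\Sigma,\Delta,b)=\sup\{\E_b\psi:\psi\mbox{ has level }\alpha\}.
\]
We write $g_C(\theta)=\Prob_\theta(X\in C)$ for the power function of a rejection region $C$. The boundary $\calB=\{\theta:\|\theta\|_\infty=\Delta\}$ is the union of the $2T$ facets $\{\theta\in\calB:\theta_j=\pm\Delta\}$. For a finite measure $\Lambda$ on $\calB$, let $f_\Lambda=\int f_\theta\,d\Lambda(\theta)$ and
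\begin{equation}\label{dual}
D(\Lambda)=\alpha\Lambda(\calB)+\int(f_b-f_\Lambda)_+\,dx .
\end{equation}

\begin{thm}\label{thm:normal}
Let $\Sigma$ be positive definite and $\|b\|_\infty<\Delta$.
\begin{itemize}
\item[(1)] Up to null sets, exactly one level $\alpha$ test is most powerful at $b$. It rejects on a bounded open convex set $C(\Sigma,\Delta,b)=\{f_\Lambda<f_b\}$. The measure $\Lambda$ has at most one atom in the relative interior of each facet and no other mass, and $\Pi(\Sigma,\Delta,b)=D(\Lambda)=\min D>\alpha$.
\item[(2)] For $b=0$, the rejection region is
\begin{equation}\label{cosh}
C=C(\Sigma,\Delta)=\Big\{x:\sum_{j=1}^Tw_j\cosh(a_j'\Sigma^{-1}x)<1\Big\},
\end{equation}
where $w_j>0$, the vectors $a_j=(a_{j1},\dots,a_{jT})'$ are linearly independent with $a_{jj}=\Delta>|a_{jk}|$ for $k\neq j$, and
\begin{equation}\label{system}
g_C(a_j)=\alpha,\qquad \frac{\partial g_C}{\partial\theta_k}(a_j)=0\quad(k\neq j),\qquad j=1,\dots,T.
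\end{equation}
\item[(3)] The equations \eqref{cosh} and \eqref{system} have no other solution with $w_j>0$ and $a_{jj}=\Delta$ for all $j$.
\end{itemize}
\end{thm}

\begin{rem}{\rm ~
\begin{itemize}
\item[(a)] The argument is as follows. The region $\{f_\Lambda<f_b\}$ is convex for every $\Lambda$, so its power function is log-concave. If the power equaled $\alpha$ at two points of one facet, it would equal $\alpha$ between them and, being analytic, on a whole line. This is impossible for a bounded region.
\item[(b)] For $T=1$ we recover the folded normal test of Romano (2005) and DS. With spherical errors, $\Sigma$ is proportional to $I+\one\one'$. Uniqueness and permutation symmetry then give $w_j=w$ and $a_j=\Delta e_j+t(\one-e_j)$, so that \eqref{system} reduces to two equations in $(w,t)$ for every $T\geq2$. Sums of hyperbolic cosines are familiar from signal detection (Ingster and Suslina, 2003), where the origin is the null hypothesis.
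\item[(c)] In general, \eqref{system} consists of $T^2$ equations in $T^2$ unknowns. A numerical solution can be checked without searching over a grid of null parameters. The size of any region of the form \eqref{cosh} is found by maximizing the concave function $\log g_C$ over the $T$ hyperplanes $\{\theta_j=\Delta\}$, and \eqref{dual} bounds the power that is still to be gained.
\end{itemize}}
\end{rem}

A test tuned to $\theta=0$ need not be consistent against all other alternatives. Apart from cases of equality, this is decided by the condition
\begin{equation}\label{dom}
|\Sigma_{jk}|<\Sigma_{jj}\qquad\mbox{for all }j\neq k .
\end{equation}
To state the result, let $B_r(\Sigma,\Delta)=\{x:|x_j|<\Delta-z\sigma_j+r\mbox{ for all }j\}$.

\begin{thm}\label{thm:large}~
\begin{itemize}
\item[(1)] For every compact set of positive definite matrices satisfying \eqref{dom} there are constants $M$ and $\Delta_0$ such that, for $\Sigma$ in this set and $\Delta\geq\Delta_0$,
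\[
B_{-M/\Delta}(\Sigma,\Delta)\subset C(\Sigma,\Delta)\subset B_{M/\Delta}(\Sigma,\Delta).
\]
\item[(2)] If $|\Sigma_{jk}|>\Sigma_{jj}$ for some $j\neq k$, there is a vector $b$ with $\|b\|_\infty<1$ such that the power of $C(\Sigma,\Delta)$ at $\Delta b$ does not tend to one as $\Delta\to\infty$.
\end{itemize}
\end{thm}

\section{Asymptotic theory and implementation}\label{sec:asymp}

We now return to the hypothesis \eqref{hyp}, with non-normal data and unknown $\Sigma$. The number of periods is fixed and $n\to\infty$.

\subsection{Assumptions}

Let $\calP$ be a class of data distributions, and let $\hat\beta$ and $\hat\Sigma$ be any estimators.

\begin{ass}\label{ass:normal}
The matrices $\Sigma(P)$, $P\in\calP$, lie in a compact set $\calS$ of positive definite matrices. Under every sequence $P_n\in\calP$,
\[
\Sigma(P_n)^{-1/2}\sqrt n(\hat\beta-\beta(P_n))\dto\N(0,I),\qquad \hat\Sigma-\Sigma(P_n)\pto0 .
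\]
\end{ass}

The second assumption is used only for the simplest version of our test.

\begin{ass}\label{ass:dom}
Every $\Sigma\in\calS$ satisfies \eqref{dom}.
\end{ass}

If $\calP$ is a single distribution, Assumption \ref{ass:normal} is ordinary asymptotic normality with a consistent variance estimator, as in Remark 4.2 of DS. It is not tied to the TWFE model, so $\beta$ may, for instance, collect cohort-specific placebo effects under staggered adoption. For the model of Section \ref{sec:model}, fix $\varepsilon>0$ and let $\calP_\varepsilon$ consist of all laws with
\begin{equation}\label{class}
\varepsilon<p<1-\varepsilon,\qquad \E\|V_i-m_{G_i}\|^{2+\varepsilon}<1/\varepsilon,\qquad \lambda_{\min}(\Sigma(P))>\varepsilon .
\end{equation}
Let $\calP_\varepsilon'$ be the subclass in which also $\Sigma_{jj}-|\Sigma_{jk}|>\varepsilon$ for $j\neq k$. Appendix \ref{app:ass} verifies Assumption \ref{ass:normal} for both classes and Assumption \ref{ass:dom} for the second. It also shows that \eqref{dom} holds for serially uncorrelated errors, whether spherical or heteroskedastic, and for stationary AR(1) errors.

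\subsection{A test for the hypothesis (\ref{hyp})}

Choose $\kappa\in(0,\infty]$. Put $\hat C=C(\hat\Sigma,\sqrt n\delta)$ and $\hat R=R(\hat\Sigma,\sqrt n\delta)$, and let $\hat d=\sqrt n\delta/\hat\sigma_{\max}$ be the threshold in units of the largest standard error. We reject $\mathrm H_0$, and write $\varphi_{n,\delta}=1$, whenever $\hat\Sigma$ is positive definite and
\begin{equation}\label{test}
\sqrt n\hat\beta\in
\begin{cases}
\hat C&\mbox{if }\hat d\leq\kappa,\\
\hat C\cap\hat R&\mbox{if }\kappa<\hat d\leq2\kappa,\\
\hat R&\mbox{if }\hat d>2\kappa.
\end{cases}
\end{equation}
Otherwise $\varphi_{n,\delta}=0$. For $\kappa=\infty$ this is just the plug-in version of \eqref{cosh}, with no tuning parameter. A finite $\kappa$ guards against the inconsistency in Theorem \ref{thm:large}(2). It hands over to the IU test at thresholds so large that the latter has almost full power at $\beta=0$. The middle case ensures that the data-dependent choice between the two regions does not inflate the size.

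\begin{thm}\label{thm:main}
Let Assumption \ref{ass:normal} hold. Suppose that $\kappa<\infty$, or that $\kappa=\infty$ and Assumption \ref{ass:dom} holds. Then the test \eqref{test} has the following properties.
\begin{itemize}
\item[(1)] It has asymptotic level $\alpha$ uniformly in the distribution and the threshold:
\[
\limsup_{n\to\infty}\ \sup_{\delta>0}\ \sup_{P\in\calP:\,\|\beta(P)\|_\infty\geq\delta}\E_P\varphi_{n,\delta}\leq\alpha .
\]
\item[(2)] For fixed $P$ and $\delta$,
\[
\lim_{n\to\infty}\E_P\varphi_{n,\delta}=
\begin{cases}
0&\mbox{if }\|\beta\|_\infty>\delta,\\
\alpha&\mbox{if }\|\beta\|_\infty=\delta\mbox{ and }|\beta_j|=\delta\mbox{ for only one }j.
\end{cases}
\]
If $\Sigma(P_n)\to\Sigma$, $\sqrt n\beta(P_n)\to\theta$ and $\sqrt n\delta_n\to\Delta\in(0,\kappa\sigma_{\max})$, then $\E_{P_n}\varphi_{n,\delta_n}\to g_{C(\Sigma,\Delta)}(\theta)$. This limit is $\alpha$ at each of the $2T$ null points $\pm a_j$.
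\item[(3)] It is uniformly consistent: $\E_{P_n}\varphi_{n,\delta_n}\to1$ whenever $\sqrt n(\delta_n-\|\beta(P_n)\|_\infty)\to\infty$.
\item[(4)] Under parallel trends its power satisfies
\[
\limsup_{n\to\infty}\ \sup_{\delta>0}\ \sup_{P\in\calP:\,\beta(P)=0}\big\{\Pi(\Sigma(P),\sqrt n\delta,0)-\E_P\varphi_{n,\delta}\big\}\leq2T\,\Phi(z-\kappa),
\]
where the right-hand side is zero for $\kappa=\infty$.
\end{itemize}
\end{thm}

\subsection{The asymptotic power envelope}

Part (4) compares our test with a Gaussian benchmark. The next result shows that no uniformly valid test in the DiD model exceeds this benchmark, whether or not it is based on $\hat\beta$. The result covers all alternatives and thresholds, including fixed $\delta$ with several placebo effects close to $\pm\delta$.

\begin{thm}\label{thm:envelope}
Let $\calP$ be $\calP_\varepsilon$ or $\calP'_\varepsilon$, and let $\delta_n$ and $b_n$ be any sequences with $\|b_n\|_\infty<\delta_n$. For $P\in\calP$ with $\beta(P)=0$, let $P^{b_n}$ be the law of $(G,V+Gb_n)$ when $(G,V)\sim P$. If the tests $\psi_n$ based on $(G_i,V_i)_{i\leq n}$ satisfy
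\begin{equation}\label{valid}
\limsup_{n\to\infty}\ \sup_{Q\in\calP:\,\|\beta(Q)\|_\infty\geq\delta_n}\E_Q\psi_n\leq\alpha,
\end{equation}
then
\[
\limsup_{n\to\infty}\big\{\E_{P^{b_n}}\psi_n-\Pi(\Sigma(P),\sqrt n\delta_n,\sqrt nb_n)\big\}\leq0 .
\]
Moreover, there are tests satisfying \eqref{valid} for which the difference in braces tends to zero for every such $P$.
\end{thm}

\begin{rem}{\rm ~
\begin{itemize}
\item[(a)] For a single distribution and a fixed threshold, parts (1)--(3) of Theorem \ref{thm:main} give the three conclusions of Theorem 4.1 in DS for the test \eqref{test}, without sphericity. In their setting one can take $\kappa=\infty$. Theorem \ref{thm:envelope} with $b_n=0$ then shows that any other test, including a constrained bootstrap test, can have larger limiting power under the PTA only by violating \eqref{valid}.
\item[(b)] For arbitrary $\Sigma$, the choice $\kappa=6$ with $\alpha=0.05$ makes the bound in part (4) smaller than $1.5\times10^{-5}\,T$. The proof shows that nothing is lost if $\sqrt n\delta/\sigma_{\max}$ tends to infinity or to a limit below $\kappa$.
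\item[(c)] We do not claim that \eqref{test} dominates the tests of DS at every alternative. For fixed $\delta$ it is asymptotically equivalent to the IU test, and so it is conservative when several placebo effects equal $\pm\delta$.
\item[(d)] By part (1), the supremum of the thresholds at which \eqref{test} does not reject is a uniformly valid upper confidence bound for $\|\beta\|_\infty$. We take the supremum because we have not shown that the regions are nested in $\delta$. In the normal model, the set of non-rejected thresholds has expected Lebesgue measure $\int_0^\infty(1-\Pi(\Sigma,\Delta,0))\,d\Delta$ at $\theta=0$. Since $\Lambda$ is supported on $\calB$, the Fubini argument of Pratt (1961) shows that no $(1-\alpha)$-confidence set for $\|\theta\|_\infty$ has smaller expected measure there.
\end{itemize}}
\end{rem}

\section{Power comparisons}

For known $\Sigma$, the IU test and the tests of Boulaguiem et al.\ (2024) and Insolia et al.\ (2025) all reject on a rectangle, that is, on a product of intervals. The following result, stated in the normal model of Section \ref{sec:normal}, describes the cost of this restriction.

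\begin{prop}\label{prop:gain}~
\begin{itemize}
\item[(1)] If $T\geq2$, every rectangle of level $\alpha$ has strictly smaller power at zero than $C(\Sigma,\Delta)$.
\item[(2)] For every $\eta>0$ there are $T$, $\Delta$ and a matrix $\Sigma$ satisfying \eqref{dom} such that $\Pi(\Sigma,\Delta,0)\geq1-\eta$, while every rectangle of level $\alpha$ has power at most $\alpha+\eta$ at zero.
\item[(3)] Let $\Sigma=I+\one\one'$ and $\Delta=\sqrt{2\log T}+s$ with $s$ fixed. As $T\to\infty$, the power of the IU test at zero tends to $\Prob(|N|<s-\sqrt2z)$, whereas
\[
\liminf_{T\to\infty}\Pi(\Sigma,\Delta,0)\geq\Prob\big(|N|<s-2\Phi^{-1}(1-\sqrt\alpha)\big).
\]
\end{itemize}
\end{prop}

The matrix in part (2) is constructed to be extreme, whereas part (3) concerns the spherical errors of DS. For $\alpha=0.05$ and $s=\sqrt2z$, the limiting power of the IU test is zero and that of the optimal test exceeds $0.57$.

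\section{Conclusion}

The most powerful equivalence test for the largest placebo effect is determined by one null configuration for each period and sign. Its plug-in version is uniformly valid and gives the best attainable chance of concluding equivalence when trends are parallel, with a small modification if the covariance condition \eqref{dom} fails. Our asymptotic results assume a fixed number of periods and an exact solution of \eqref{system}. We have not studied the finite-sample effect of estimating $\Sigma$, nor tests that maximize power averaged over several alternatives.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Berger, R. L. (1989), `Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means', \emph{J. Amer. Statist. Assoc.} 84, 192--199.
\item Berger, R. L. and Hsu, J. C. (1996), `Bioequivalence trials, intersection-union tests and equivalence confidence sets', \emph{Statist. Sci.} 11, 283--319.
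\item Birnbaum, A. (1955), `Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests', \emph{Ann. Math. Statist.} 26, 21--36.
\item Boulaguiem, Y., Insolia, L., Victoria-Feser, M.-P., Couturier, D.-L. and Guerrier, S. (2024), `Multivariate adjustments for average equivalence testing', arXiv:2411.16429.
\item Brown, L. D., Casella, G. and Hwang, J. T. G. (1995), `Optimal confidence sets, bioequivalence, and the lima\c{c}on of Pascal', \emph{J. Amer. Statist. Assoc.} 90, 880--889.
\item Dette, H. and Schumann, M. (2024), `Testing for equivalence of pre-trends in Difference-in-Differences estimation', \emph{J. Bus. Econom. Statist.}, doi:10.1080/07350015.2024.2308121.
\item Elliott, G., M\"uller, U. K. and Watson, M. W. (2015), `Nearly optimal tests when a nuisance parameter is present under the null hypothesis', \emph{Econometrica} 83, 771--811.
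\item Heinrichs, F. and Schumann, M. (2026), `Functional Difference-in-Differences', arXiv:2612.15145.
\item Ingster, Y. I. and Suslina, I. A. (2003), \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.
\item Insolia, L., Ma, Y., Boulaguiem, Y. and Guerrier, S. (2025), `Bioequivalence assessment for locally acting drugs: A framework for feasible and efficient evaluation', arXiv:2507.22756.
\item Janssen, A. (2000), `Nonparametric bioequivalence tests for statistical functionals and their efficient power functions', \emph{Statist. Decisions} 18, 49--78.
\item Ketz, P., McCloskey, A. and Scherer, J. (2025), `Numerical analysis of test optimality', arXiv:2512.19843.
\item Krafft, O. and Witting, H. (1967), `Optimale Tests und ung\"unstigste Verteilungen', \emph{Z. Wahrsch. Verw. Gebiete} 7, 289--302.
\item Lehmann, E. L. (1952), `On the existence of least favorable distributions', \emph{Ann. Math. Statist.} 23, 408--416.
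\item Liu, H. and Berger, R. L. (1995), `Uniformly more powerful, one-sided tests for hypotheses about linear inequalities', \emph{Ann. Statist.} 23, 55--72.
\item Pratt, J. W. (1961), `Length of confidence intervals', \emph{J. Amer. Statist. Assoc.} 56, 549--567.
\item Pr\'ekopa, A. (1973), `On logarithmic concave measures and functions', \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Ranga Rao, R. (1962), `Relations between weak and uniform convergence of measures with applications', \emph{Ann. Math. Statist.} 33, 659--680.
\item Romano, J. P. (2005), `Optimal testing of equivalence hypotheses', \emph{Ann. Statist.} 33, 1036--1047.
\item Roth, J. (2022), `Pretest with caution: Event-study estimates after testing for parallel trends', \emph{Amer. Econ. Rev.: Insights} 4, 305--322.
\item van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.
\end{list}

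\appendix
\section{The assumptions in the model of Section \ref{sec:model}}\label{app:ass}

Define
\begin{equation}\label{infl}
\zeta_i=\frac{G_i}{p}(V_i-m_1)-\frac{1-G_i}{1-p}(V_i-m_0),
\end{equation}
so that $\E[\zeta_i|G_i]=0$ and $\E\zeta_i\zeta_i'=\Sigma(P)$. Along any sequence in $\calP_\varepsilon$ we have $\hat p-p\pto0$, and therefore $\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_i\zeta_i+o_\Prob(1)$. By \eqref{class}, Lyapunov's theorem applies to this sum. The weak law of large numbers for uniformly integrable arrays gives $\hat\Sigma-\Sigma(P_n)\pto0$. The closure of $\{\Sigma(P):P\in\calP_\varepsilon\}$ is compact and has eigenvalues at least $\varepsilon$. This proves Assumption \ref{ass:normal}. For $\calP_\varepsilon'$, the corresponding closure satisfies \eqref{dom}. For a single $P$ with $0<p<1$ and $\Sigma(P)$ nonsingular, second moments suffice.

Condition \eqref{dom} is preserved under positive linear combinations, so it is enough to check it for $\Omega_0$ and $\Omega_1$. If the errors are serially uncorrelated with positive variances, $\Omega_g$ is a positive diagonal matrix plus a positive multiple of $\one\one'$, and \eqref{dom} holds. For stationary AR(1) errors with unit variance and coefficient $|\rho|<1$, index the coordinates by their distance from the base period. For $j<k$,
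\begin{gather*}
\Omega_{jk}=(1-\rho^j)(1+\rho^{k-j}),\qquad \Omega_{jj}-\Omega_{jk}=(1-\rho^j)(1-\rho^{k-j}),\\
\Omega_{kk}-\Omega_{jk}=(1+\rho^j)(1-\rho^{k-j}),
\end{gather*}
and all three quantities are positive.

\section{Proofs}

If $C$ is nonempty, open and convex, then $g_C$ is positive and real analytic. It is also log-concave, because convolutions of log-concave functions are log-concave (Pr\'ekopa, 1973). If in addition $C=-C$, then $g_C$ is even and hence nonincreasing along rays from the origin. We also use that two open convex sets which agree up to a null set are equal.

\subsection{Proof of Theorem \ref{thm:normal}}

\emph{Step 1: a sufficient condition.} For a finite measure $\Lambda\neq0$ on $\calB$, the ratio $f_\Lambda/f_b$ is a positive mixture of the functions $\exp\{(\theta-b)'\Sigma^{-1}x\}$. It is convex and real analytic. Its Laplacian is positive, because $b\notin\calB$, so it is not constant. Hence $C_\Lambda=\{f_\Lambda<f_b\}$ is open and convex and $\{f_\Lambda=f_b\}$ is a null set. Both statements also hold for $\Lambda=0$. Any test with $\E_\theta\psi\leq\alpha$ on $\calB$ satisfies
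\begin{equation}\label{NP}
\E_b\psi=\int\E_\theta\psi\,d\Lambda(\theta)+\int\psi\,(f_b-f_\Lambda)\,dx\leq D(\Lambda),
\end{equation}
and equality requires $\psi=1_{C_\Lambda}$ almost everywhere. Consequently, if $C_\Lambda$ has level $\alpha$ and $g_{C_\Lambda}=\alpha$ on the support of $\Lambda$, then it defines the unique most powerful test, with power $D(\Lambda)$.

\emph{Step 2: existence.} Since $D(0)=1$ and $D(\Lambda)\geq\alpha\Lambda(\calB)$, the minimization of $D$ can be restricted to the weakly compact set of measures of mass at most $1/\alpha$. By dominated convergence $D$ is weakly continuous, so a minimizer $\Lambda$ exists. Put $C=C_\Lambda$. As $\{f_\Lambda=f_b\}$ is null, we may differentiate under the integral. With $\epsilon_\theta$ the point mass at $\theta\in\calB$,
\[
0\leq\frac{d}{dt}D(\Lambda+t\epsilon_\theta)\Big|_{t=0+}=\alpha-g_C(\theta),\qquad
0=\frac{d}{dt}D((1+t)\Lambda)\Big|_{t=0}=\int(\alpha-g_C)\,d\Lambda .
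\]
Thus $g_C\leq\alpha$ on $\calB$, with equality on the support of $\Lambda$, and $g_C(b)=D(\Lambda)$. Inequality \eqref{NP} is strict for $\psi\equiv\alpha$, so $g_C(b)>\alpha$. If $g_C(\theta)>\alpha$ at some $\theta$ with $\|\theta\|_\infty>\Delta$, log-concavity would give $g_C>\alpha$ on the segment from $b$ to $\theta$, which meets $\calB$. Hence $C$ has level $\alpha$, and Step 1 applies.

\emph{Step 3: boundedness.} If the open convex set $C$ were unbounded, there would be $v\neq0$ with $C+tv\subset C$ for all $t\geq0$. Then $g_C(b+tv)\geq g_C(b)>\alpha$ for all $t\geq0$, contradicting the level. So $C$ is bounded, and $g_C$ vanishes at infinity.

\emph{Step 4: the atoms.} Each hyperplane $\{\theta_j=\pm\Delta\}$ is contained in the null hypothesis. Suppose that $g_C=\alpha$ at two distinct points of one of them. On the segment between these points, $g_C\geq\alpha$ by log-concavity and $g_C\leq\alpha$ by the level. By analyticity, $g_C=\alpha$ on the whole line through them, contradicting Step 3. Each hyperplane therefore contains at most one point with $g_C=\alpha$, and so at most one support point of $\Lambda$.

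Such a point $a$ maximizes $g_C$ on the hyperplane, so $\nabla g_C(a)$ is a multiple of $e_j$. If $a$ belonged to two facets, the gradient would vanish, and $a$ would be a global maximizer of the log-concave function $g_C$. This contradicts $g_C(b)>\alpha$ and proves (1).

\emph{Step 5: the case $b=0$.} Now $D$ is convex and invariant under $\theta\mapsto-\theta$, so we may take $\Lambda$ symmetric. Its atoms are pairs $\pm a_j$ with $a_{jj}=\Delta$, for $j$ in a subset of $\{1,\dots,T\}$. Writing the mass at each of $\pm a_j$ as $\frac12w_j\exp(a_j'\Sigma^{-1}a_j/2)$ gives \eqref{cosh}, with the sum restricted to this subset. Since $C$ is bounded, the $a_j$ span $\R^T$. Hence all $T$ indices occur and the $a_j$ are linearly independent. Steps 2 and 4 give \eqref{system}, which proves (2).

\emph{Step 6: uniqueness.} Take any solution as in (3). Its region $C$ is nonempty, open, convex and symmetric. By \eqref{system} and log-concavity, $a_j$ maximizes $g_C$ on $\{\theta_j=\Delta\}$. Symmetry and monotonicity along rays show that $C$ has level $\alpha$. The argument of Step 1 applies equally to a measure on the null points $\pm a_j$, so $C=C(\Sigma,\Delta)$. By Step 4, this determines the $a_j$. In the coordinates $y_j=a_j'\Sigma^{-1}x$, let $r_j>0$ be the intercept of $\partial C$ on the $j$th axis. Then $(\cosh r_j-1)w_j+\sum_kw_k=1$ for all $j$. This linear system has a positive definite matrix and determines the weights. \hfill$\square$

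\subsection{Proof of Theorem \ref{thm:large}}

(1) We construct a solution of \eqref{system} close to the rectangle and then use uniqueness. All bounds are uniform over the given compact set, $\Delta$ is large, and $c>0$ is a constant that may change. Consider the compact convex set of parameters $(\eta_j,s_j)_{j\leq T}$ with $\eta_j\in\R^T$ and
\[
e_j'\Sigma\eta_j=0,\qquad\|\eta_j\|\leq\Delta^{-2},\qquad|s_j-z|\leq\Delta^{-2}.
\]
Put $v_j=e_j+\eta_j$, $\tau_j^2=v_j'\Sigma v_j=\sigma_j^2+O(\Delta^{-4})$, and
\[
a_j=\Delta\Sigma v_j/\sigma_j^2,\qquad t_j=v_j'a_j-s_j\tau_j,\qquad w_j=2\exp(-\Delta t_j/\sigma_j^2).
\]
Then $a_{jj}=\Delta$ and $t_j=\Delta-z\sigma_j+O(\Delta^{-2})$, and the region \eqref{cosh} becomes
\begin{equation}\label{softmax}
C=\Big\{x:\sum_{k=1}^T\sum_{\pm}\exp\{\Delta(\pm v_k'x-t_k)/\sigma_k^2\}<1\Big\}.
\end{equation}
It is contained in each half-space $A_j=\{v_j'x<t_j\}$.

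Choose $\gamma\in(0,1/3)$ with $|\Sigma_{jk}|\leq(1-3\gamma)\sigma_j^2$ for all $k\neq j$. If $\|x-a_j\|_\infty\leq\gamma\Delta$, then $|v_k'x|\leq(1-2\gamma)\Delta+O(\Delta^{-1})$ for $k\neq j$, and $v_j'x>0$. All terms in \eqref{softmax} other than the term $(j,+)$ are then $O(e^{-c\Delta^2})$. In this neighborhood of $a_j$, the set $A_j\setminus C$ thus lies in a slab of width $O(e^{-c\Delta^2})$. The complement of the neighborhood has $\Prob_{a_j}$-probability $O(e^{-c\Delta^2})$. Hence $\Prob_{a_j}(X\in A_j\setminus C)=O(e^{-c\Delta^2})$.

We have $g_{A_j}(\theta)=\Phi((t_j-v_j'\theta)/\tau_j)$, and $\nabla g_A(\theta)=\E_\theta[1_A(X)\Sigma^{-1}(X-\theta)]$ for every Borel set $A$. By the Cauchy--Schwarz inequality,
\[
g_C(a_j)=\Phi(-s_j)+r_j,\qquad\nabla g_C(a_j)=-\Phi'(s_j)v_j/\tau_j+E_j,\qquad|r_j|+\|E_j\|=O(e^{-c\Delta^2}).
\]
The remainders are continuous in the parameters by dominated convergence. Let $K_jy=y-e_j(e_j'\Sigma y)/\sigma_j^2$. This map has range $\{\eta:e_j'\Sigma\eta=0\}$ and kernel $\R e_j$, and $K_jv_j=\eta_j$. The continuous map
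\[
(\eta_j,s_j)_{j\leq T}\mapsto\big(\tau_jK_jE_j/\Phi'(s_j),\ -\Phi^{-1}(\alpha-r_j)\big)_{j\leq T}
\]
sends the parameter set into itself for large $\Delta$. By Brouwer's theorem it has a fixed point. At this point $g_C(a_j)=\alpha$ and $K_j\nabla g_C(a_j)=0$, which is \eqref{system}. Theorem \ref{thm:normal}(3) gives $C=C(\Sigma,\Delta)$.

Finally, \eqref{softmax} implies
\[
\{|v_j'x|<t_j-\sigma_j^2\log(2T)/\Delta\mbox{ for all }j\}\subset C\subset\{|v_j'x|<t_j\mbox{ for all }j\}.
\]
Both on the right-hand set and on $B_0(\Sigma,\Delta)$ we have $\|x\|_\infty\leq2\Delta$, and hence $v_j'x=x_j+O(\Delta^{-1})$. This proves (1).

\medskip\noindent
(2) Let $\ell_j=\log(2/w_j)$, which is positive because $0\in C$. Since $e^{|t|}/2\leq\cosh t\leq e^{|t|}$,
\[
\{|a_j'\Sigma^{-1}x|<\ell_j-\log(2T)\mbox{ for all }j\}\subset C(\Sigma,\Delta)\subset\{|a_j'\Sigma^{-1}x|<\ell_j\mbox{ for all }j\}.
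\]
Take a sequence $\Delta\to\infty$ along which $a_j/\Delta\to\bar a_j$ and $\ell_j/\Delta^2\to\bar\ell_j\in[0,\infty]$. The power at $\Delta b$ tends to one on $W=\{b:|\bar a_j'\Sigma^{-1}b|<\bar\ell_j\mbox{ for all }j\}$, so $W\subset(-1,1)^T$ by the level. It tends to zero if $|\bar a_j'\Sigma^{-1}b|>\bar\ell_j$ for some $j$.

Suppose that the power tends to one for all $b\in(-1,1)^T$. Then $|\bar a_j'\Sigma^{-1}b|\leq\bar\ell_j$ on this cube. The inequality is strict because the cube is open and $\bar a_j\neq0$. Thus $W=(-1,1)^T$. Each of the $2T$ facets of the cube must come from one of the at most $2T$ linear inequalities defining $W$. Hence $\bar a_j$ is a multiple of $\Sigma e_{\pi(j)}$ for some permutation $\pi$. From $\bar a_{jj}=\|\bar a_j\|_\infty$ we get
\[
|\Sigma_{j\pi(j)}|=\max_k|\Sigma_{k\pi(j)}|\geq\sigma_{\pi(j)}^2 .
\]
Taking the product over $j$ and using $|\Sigma_{jk}|<\sigma_j\sigma_k$ for $j\neq k$ shows that $\pi$ is the identity. Then $|\Sigma_{jk}|\leq\Sigma_{jj}$ for all $j,k$, contrary to the assumption. \hfill$\square$

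\subsection{Continuity of the optimal region}

The next lemma allows us to replace $\Sigma$ by $\hat\Sigma$. It includes the limit $\Delta=0$, which is needed for uniformity in the threshold.

\begin{lem}\label{lem:cont}
For each positive definite $\Sigma$ there is a bounded open ellipsoid $C(\Sigma,0)$, centered at zero and of $\N(0,\Sigma)$-probability $\alpha$, such that the following holds. Let $\Sigma_m\to\Sigma$ and $0<\Delta_m\to\Delta\in[0,\infty)$. Then the sets $C_m=C(\Sigma_m,\Delta_m)$ are eventually contained in a fixed ball, and $1_{C_m}(x_m)\to1_{C(\Sigma,\Delta)}(x)$ whenever $x_m\to x\notin\partial C(\Sigma,\Delta)$.
\end{lem}

In particular, $1_{C(\Sigma,\Delta)}(x)$ is lower semicontinuous in $(x,\Sigma,\Delta)$ for $\Delta>0$, so the test \eqref{test} is measurable.

\medskip\noindent
\emph{Proof.} Let $h_\Delta(t)=(\cosh(\Delta t)-1)/\Delta^2$ and $h_0(t)=t^2/2$. After normalizing the weights in \eqref{cosh},
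\[
C_m=\{H_m<c_m\},\qquad H_m(x)=\sum_j\lambda_{j,m}h_{\Delta_m}(\bar a_{j,m}'\Sigma_m^{-1}x),
\]
where $\lambda_{j,m}>0$, $\sum_j\lambda_{j,m}=1$, $c_m>0$, and $\bar a_{j,m}=a_{j,m}/\Delta_m$ has maximum norm one. Pass to a subsequence along which these parameters converge to $\lambda_j$, $\bar a_j$ and $c\in[0,\infty]$. Then $H_m$ converges locally uniformly to $H(x)=\sum_j\lambda_jh_\Delta(\bar a_j'\Sigma^{-1}x)$. This function is convex, vanishes at zero, and is positive almost everywhere.

Let $g_m$ be the power function of $C_m$ under $\Sigma_m$. Since $g_m(a_{1,m})=\alpha$ and $a_{1,m}$ is bounded, $c$ is neither $0$ nor $\infty$. The set $C=\{H<c\}$ has boundary $\{H=c\}$, so $1_{C_m}(x_m)\to1_C(x)$ whenever $x_m\to x\notin\partial C$. By dominated convergence, $g_m$ and its derivatives converge locally uniformly to $g_C$ and its derivatives. We show that $C$ is bounded and depends only on $(\Sigma,\Delta)$.

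If $\Delta>0$, then $C$ has the form \eqref{cosh} with $a_j=\Delta\bar a_j$ and nonnegative weights. Passing to the limit shows that it has level $\alpha$ and that $g_C(a_j)=\alpha$. Step 1 of the proof of Theorem \ref{thm:normal} gives $C=C(\Sigma,\Delta)$.

If $\Delta=0$, then $g_C(0)=\alpha$. For a set $A$ with $g_A(0)=\alpha$, define
\[
Q_A(\theta)=-\tfrac12\theta'\nabla^2g_A(0)\theta=\tfrac12\E_0\big[1_A(X)\{\theta'\Sigma^{-1}\theta-(\theta'\Sigma^{-1}X)^2\}\big],\qquad q_A=\min_{\|\theta\|_\infty=1}Q_A(\theta).
\]
The function $g_m$ is even, and $g_m(\Delta_m\theta)\leq g_m(\Delta_m\bar a_{j,m})$ for $\|\theta\|_\infty=1$. A second-order expansion at zero therefore gives $Q_C(\bar a_j)=q_C$ for all $j$. Moreover,
\[
q_A\leq\sum_j\lambda_jQ_A(\bar a_j)=\E_0[(\alpha-1_A)(H-c)]\leq\E_0[(\alpha-1_C)(H-c)]=q_C,
\]
and the second inequality is strict unless $A=C$ almost everywhere. If $\tilde C$ is the limit along any other sequence or subsequence tending to $(\Sigma,0)$, this gives $q_{\tilde C}\leq q_C$ and, by symmetry, $q_C\leq q_{\tilde C}$. Hence $\tilde C=C$, and we call this set $C(\Sigma,0)$. The last expectation is positive, so $q_C>0$. If the quadratic form $H$ vanished at some $v\neq0$, then $g_C$ would be constant along $v$ and $Q_C(v)=0$, a contradiction. Thus $C$ is a bounded ellipsoid.

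In both cases, take a ball centered at zero that contains the closure of $C$ in its interior. For large $m$, the set $C_m$ misses the boundary of this ball. As $C_m$ is convex and contains zero, it lies inside the ball. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

It suffices to consider arbitrary sequences $P_n\in\calP$ and $\delta_n>0$ and to prove each claim along a further subsequence of any given subsequence. Put $\Delta_n=\sqrt n\delta_n$, $\theta_n=\sqrt n\beta(P_n)$ and $X_n=\sqrt n\hat\beta=\theta_n+Z_n$. We may assume that $\Sigma(P_n)\to\Sigma\in\calS$, $\Delta_n\to\Delta\in[0,\infty]$ and $\theta_n\to\theta\in[-\infty,\infty]^T$. By Skorokhod's representation we may also assume that $(Z_n,\hat\Sigma)\to(Z,\Sigma)$ almost surely, where $Z\sim\N(0,\Sigma)$.

\emph{Case $\Delta=\infty$.} If $\kappa<\infty$, the rejection region is eventually $\hat R$. If $\kappa=\infty$, apply Theorem \ref{thm:large}(1) to a compact neighborhood of $\Sigma$. In either case the rejection region eventually lies between $B_{-r_n}(\Sigma,\Delta_n)$ and $B_{r_n}(\Sigma,\Delta_n)$, with $r_n\to0$ almost surely.

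Under the null hypothesis we may assume that $\theta_{nj}\geq\Delta_n$ for a fixed $j$, the negative case being symmetric. Rejection implies
\[
Z_{nj}<\Delta_n-\theta_{nj}-z\sigma_j+r_n\leq-z\sigma_j+r_n .
\]
Its limiting probability is thus at most $\Phi(-z)=\alpha$, and is zero if $\theta_{nj}-\Delta_n\to\infty$. If $\theta_{nj}=\Delta_n$ and $\Delta_n-|\theta_{nk}|\to\infty$ for $k\neq j$, the indicator of rejection converges almost surely to $1\{Z_j<-z\sigma_j\}$. If $\Delta_n-\|\theta_n\|_\infty\to\infty$, which includes $\theta_n=0$, it converges to one. This proves (3), the first statement of (2), and the present case of (1) and (4).

\emph{Case $\Delta<\infty$.} Let $C=C(\Sigma,\Delta)$. By Lemma \ref{lem:cont},
\begin{equation}\label{limC}
\Prob(X_n\in\hat C)\to g_C(\theta),
\end{equation}
where the limit is read as zero if $\theta$ has an infinite coordinate. Also $\hat d\to d=\Delta/\sigma_{\max}$. If $d<\kappa$, the rejection region is eventually $\hat C$, which proves the second statement of (2).

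Under the null hypothesis, $|\theta_j|\geq\Delta$ for some $j$, and the limit in \eqref{limC} is at most $\alpha$. For $\Delta=0$ this follows from $g_C(\theta)\leq g_C(0)=\alpha$. Likewise,
\[
\limsup_n\Prob(X_n\in\hat R)\leq\Prob(|\theta_j+Z_j|<q(\Delta,\sigma_j))\leq\alpha .
\]
If $d<2\kappa$, the rejection region is eventually contained in $\hat C$. If $d\geq2\kappa$, then eventually $\hat d>\kappa$ and the region is contained in $\hat R$. As $d$ is not random, (1) follows.

Finally, let $\theta_n=0$. Lemma \ref{lem:cont} gives $\Pi(\Sigma(P_n),\Delta_n,0)\to g_C(0)$. If $d<\kappa$, the power has the same limit by \eqref{limC}. If $d\geq\kappa$, the rejection region contains $\hat C\cap\hat R$, so the limiting loss of power is at most
\[
\limsup_n\Prob(X_n\notin\hat R)\leq\sum_j\Prob(|Z_j|\geq\Delta-z\sigma_j)\leq2T\,\Phi(z-\kappa).
\]
This proves (4). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:envelope}}

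\emph{Upper bound.} Write $\Sigma=\Sigma(P)$ and $\Pi_n=\Pi(\Sigma,\sqrt n\delta_n,\sqrt nb_n)$. By Theorem \ref{thm:normal}, the least favorable measure has masses $\omega_{nk}\geq0$ at boundary points $\sqrt nb_n+h_{nk}$, $k=1,\dots,2T$. Their sum is at most $1/\alpha$, since $D(\Lambda)\leq1$. It suffices to argue along a subsequence on which $\omega_{nk}\to\omega_k$ for all $k$, $h_{nk}\to h_k$ for $k$ in some set $\mathcal I$, and $\|h_{nk}\|\to\infty$ for $k\notin\mathcal I$.

For positive definite $J$, let $S\sim\N(0,J)$, $L_J(h)=\exp(h'S-h'Jh/2)$ and
\[
F(J)=\alpha\sum_{k\in\mathcal I}\omega_k+\E\Big(1-\sum_{k\in\mathcal I}\omega_kL_J(h_k)\Big)_+ .
\]
The function $F$ is continuous. By \eqref{dual},
\[
\Pi_n=\alpha\sum_k\omega_{nk}+\E\Big(1-\sum_k\omega_{nk}L_{\Sigma^{-1}}(h_{nk})\Big)_+ .
\]
For $k\notin\mathcal I$ we have $L_{\Sigma^{-1}}(h_{nk})\pto0$. Hence $\liminf_n\Pi_n\geq F(\Sigma^{-1})$.

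We now use the usual bounded-score submodels (van der Vaart, 1998, Chapter 25). The joint law of $G$ and of $\zeta$ in \eqref{infl} under $P^{b_n}$ does not depend on $n$. For large $r$, let
\[
\zeta^r=\zeta1\{\|\zeta\|\leq r\}-\E[\zeta1\{\|\zeta\|\leq r\}|G],\qquad s=(\E\zeta^r\zeta')^{-1}\zeta^r,\qquad J_r=\E ss' .
\]
Then $s$ is bounded, $\E[s|G]=0$ and $\E s\zeta'=I$. As $r\to\infty$, $\zeta^r\to\zeta$ in $L^2$ and $J_r\to\Sigma^{-1}$.

Fix $r$. For $k\in\mathcal I$, let $Q_{nk}$ have density $1+h_{nk}'s/\sqrt n$ with respect to $P^{b_n}$. This leaves the law of $G$ unchanged, and so
\[
\beta(Q_{nk})=b_n+\E[\zeta s']h_{nk}/\sqrt n=b_n+h_{nk}/\sqrt n,
\]
which has maximum norm $\delta_n$. The densities tend to one uniformly and the inequalities defining $\calP$ are strict, so $Q_{nk}\in\calP$ for large $n$. Expanding the logarithm shows that the likelihood ratios of the sample satisfy
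\[
\log L_{nk}=n^{-1/2}\sum_{i=1}^nh_k's_i-\tfrac12h_k'J_rh_k+o_\Prob(1)
\]
under $P^{b_n}$. They therefore converge jointly in distribution to $(L_{J_r}(h_k))_{k\in\mathcal I}$. As in \eqref{NP},
\[
\E_{P^{b_n}}\psi_n\leq\sum_{k\in\mathcal I}\omega_k\E_{Q_{nk}}\psi_n+\E_{P^{b_n}}\Big(1-\sum_{k\in\mathcal I}\omega_kL_{nk}\Big)_+ .
\]
By \eqref{valid}, the upper limit of the right-hand side is at most $F(J_r)$. Letting $r\to\infty$ proves the bound.

\emph{Attainment.} Let $\tilde\Sigma$ be the cluster-robust estimator from the first $\lfloor\sqrt n\rfloor$ individuals. We round its entries to multiples of $1/n$, so that it takes countably many values and no question of measurability arises. Let $\tilde\beta$ be the TWFE estimator from the remaining individuals. Reject if $\tilde\Sigma$ is positive definite and $\sqrt n\tilde\beta\in\tilde C=C(\tilde\Sigma,\sqrt n\delta_n,\sqrt nb_n)$.

Take any sequence $Q_n\in\calP$ with $\Sigma(Q_n)\to\Sigma$. Then $\tilde\Sigma\pto\Sigma$ and $\sqrt n(\tilde\beta-\beta(Q_n))\dto\N(0,\Sigma)$. Weak convergence to an absolutely continuous law on $\R^T$ is uniform over convex Borel sets (Ranga Rao, 1962). The total variation distance $\tau$ between $\N(0,\tilde\Sigma)$ and $\N(0,\Sigma)$ tends to zero in probability. Since $\tilde\beta$ and $\tilde\Sigma$ are independent, the conditional rejection probability given $\tilde\Sigma$ equals the $\N(\sqrt n\beta(Q_n),\tilde\Sigma)$-probability of $\tilde C$, up to $o_\Prob(1)$. This proves \eqref{valid} and shows that the conditional power under $P^{b_n}$ is $\Pi(\tilde\Sigma,\sqrt n\delta_n,\sqrt nb_n)+o_\Prob(1)$.

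If $\psi$ has level $\alpha$ under one of the two covariance matrices, then $\alpha\psi/(\alpha+\tau)$ has level $\alpha$ under the other. Hence the two envelopes differ by at most $\tau(1+1/\alpha)$, which completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:gain}}

(1) The function in \eqref{cosh} is strictly convex, since the $a_j$ are linearly independent. The bounded set $C(\Sigma,\Delta)$ therefore has no segment in its boundary, and is not a rectangle when $T\geq2$. The claim follows from uniqueness in Theorem \ref{thm:normal}.

\medskip\noindent
(2) Let $T=2^d$, and let $U$ be the $T\times d$ matrix whose rows are all vectors with entries $\pm d^{-1/2}$, so that $U'U=(T/d)I$. Take $\Sigma=UU'+T^{-2}I$ and $\Delta=d^{1/3}$, and let $d\to\infty$. This matrix is positive definite with constant diagonal, so it satisfies \eqref{dom}. Write $X=\theta+Z$ and $Z=U\xi+\xi^*/T$, with independent standard normal vectors $\xi$ and $\xi^*$.

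Let $R$ be a rectangle of level $\alpha$. We have $\|Z\|_\infty=\|\xi\|_1/\sqrt d+o_\Prob(1)$, and so $\|Z\|_\infty/\sqrt d\pto\sqrt{2/\pi}$. If $R\subset[-2\Delta,2\Delta]^T$, then $g_R(0)\leq\Prob(\|Z\|_\infty\leq2\Delta)\to0$. Otherwise one of its intervals extends beyond $\pm2\Delta$, say the $j$th beyond $2\Delta$. Then $Z\in R$ and $Z_j<\Delta$ imply $Z+\Delta e_j\in R$, so $g_R(0)\leq\alpha+\Prob(Z_j\geq\Delta)=\alpha+o(1)$.

For the envelope, write $\theta=U\mu+r$ with $U'r=0$. Then $\hat\mu=(d/T)U'X\sim\N(\mu,vI)$, where $v=1+dT^{-3}$, and $\E\|X-U\hat\mu-r\|^2\leq1/T$. Consider the test that rejects when
\[
\|\hat\mu\|^2/v<d+d^{3/5}\qquad\mbox{and}\qquad\|X-U\hat\mu\|<1/2 .
\]
Its power at zero tends to one by Chebyshev's inequality. Since $\|\theta\|_\infty\leq\|\mu\|+\|r\|$, the null hypothesis implies $\|r\|\geq1$ or $\|\mu\|\geq\Delta-1$. In the first case the rejection probability is at most $4/T$. In the second, $\|\hat\mu\|^2/v$ is noncentral $\chi^2_d$ with parameter $\lambda\geq d^{2/3}/2$ for large $d$. The rejection probability is then at most $(2d+4\lambda)/(\lambda-d^{3/5})^2$, which tends to zero uniformly in such $\lambda$. The test thus has level $\alpha$ for large $d$, and $\Pi(\Sigma,\Delta,0)\to1$.

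\medskip\noindent
(3) Write $X_j=\theta_j+\xi_j-\xi_0$ with independent standard normal $\xi_0,\dots,\xi_T$, and put $k_T=\sqrt{2\log T}$. At $\theta=0$ we have $\|X\|_\infty=k_T+|\xi_0|+o_\Prob(1)$, while $q(\Delta,\sqrt2)=k_T+s-\sqrt2z+o(1)$. This gives the limit for the IU test.

Now let $0<c<s-2\Phi^{-1}(1-\sqrt\alpha)$. If there is no such $c$, there is nothing to prove. Reject when $|\bar X|<c$ and $\max_j|X_j-\bar X|<k_T$, where $\bar X$ is the average of the coordinates. As $2T\Phi(-k_T)\to0$, the power at zero tends to $\Prob(|N|<c)$. The variables $\bar X$ and $X_j-\bar X$ are independent, with variances $1+1/T$ and $1-1/T$. If $\theta_j\geq\Delta$ and $\bar\theta$ is the average of the coordinates of $\theta$, the rejection probability is at most
\[
\Phi\Big(\frac{c-\bar\theta}{\sqrt{1+1/T}}\Big)\Phi\Big(\frac{\bar\theta-s}{\sqrt{1-1/T}}\Big)\leq\Phi\Big(\frac{c-s}{2}\Big)^2+o(1),
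\]
uniformly in $\bar\theta$, by log-concavity of $\Phi$. The case $\theta_j\leq-\Delta$ is symmetric. Since $\Phi((c-s)/2)^2<\alpha$, the test has level $\alpha$ for large $T$. Letting $c$ increase to its upper limit proves the claim. \hfill$\square$

\end{document}
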